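\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{EF1 Allocations Beyond Identical Trilean\\ and Separable Single-Peaked Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness up to one item (EF1) is the standard fairness guarantee for indivisible items, but it is hard to obtain when an item can be a good in one bundle and a chore in another. Bhaskar, Kumar, Pandit, and Rakshitha proved that EF1 allocations exist for identical trilean (three-valued) valuations, using possibly exponentially many queries, and for three agents with separable single-peaked valuations.

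We strengthen both theorems. For any number of agents with an identical trilean valuation, we show that an EF1 allocation can be found in polynomial time, and with every bundle an interval in any prescribed order of the items. The same holds for every identical integer valuation whose marginal values are all at least $-1$, or all at most $1$. Such valuations can take arbitrarily many values of both signs. For an arbitrary identical valuation, we find intervals for which any envy is resolved by removing \emph{or adding} one item. Finally, we compute EF1 allocations in polynomial time for any number of nonidentical agents with separable valuations, without assuming single-peakedness.
\end{abstract}

\section{Introduction}

A fair division problem asks for a partition of a set $M$ of $m$ items among $n$ agents that every agent finds acceptable. If items cannot be split, some envy may be unavoidable. The usual goal is then \emph{envy-freeness up to one item} (EF1)~\cite{Budish,LMMS}: whenever an agent prefers another bundle to her own, deleting one item from one of the two bundles ends that preference.

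EF1 allocations exist when each agent can classify every item, once and for all, as a good or a chore~\cite{LMMS,ACIW,BSV}. Much less is known when the effect of an item depends on the rest of the bundle. Bhaskar, Kumar, Pandit, and Rakshitha~\cite{BKPR} studied two classes of this kind. Their main theorem gives EF1 allocations for agents who share a \emph{trilean} valuation, one with values in $\{0,a,b\}$. Their algorithm may make exponentially many queries, and they leave open whether this is necessary. They also give EF1 allocations for \emph{separable single-peaked} valuations when there are three agents or the peaks are common, and leave the general case open.

We answer both questions, in each case for more valuations than were asked about.

Our first result (Theorem~\ref{thm:main}) concerns any number of agents with an identical valuation $v$. Suppose that $v$ is trilean, or is integer-valued with all marginal values at least $-1$, or is integer-valued with all marginal values at most $1$. Then, for any order of the items, there is an EF1 allocation into intervals, and it can be found with $O(m^2)$ queries in polynomial time. The last two classes have no bound on the number of values and no restriction on their signs. They contain every valuation with marginals in $\{-1,0,1\}$, such as a difference of two matroid rank functions. They also contain every valuation $g(S)-|S|$, where $g$ is a monotone integer-valued benefit and each item has unit cost.

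All three cases follow from one statement about arbitrary identical valuations (Theorem~\ref{thm:crossing}), which confines any failure of EF1 to a single pattern of four distinct values. The same method shows that, for every identical valuation, one item suffices to resolve envy if it may be either added or removed (Theorem~\ref{thm:edit}).

Our second result (Theorem~\ref{thm:sep}) concerns nonidentical agents. Items come in types, and each agent's valuation is a sum over types of an arbitrary function of the number of items of that type. We compute an EF1 allocation in polynomial time for any number of agents. No assumption on peaks is needed, and each type is divided as evenly as possible.

\section{Related Work}

B\'erczi et al.~\cite{Berczi} proved that EF1 allocations exist for two agents with arbitrary valuations. Boolean valuations are treated in~\cite{Berczi,BKPR,SV}. Hosseini, HV, Sethia, and Yadav~\cite{HHSY} proved that allocations equitable up to one item exist for nonnegative valuations and for nonpositive valuations. This gives EF1 for identical valuations of one sign, without connectivity or a polynomial-time algorithm. They also cover identical subadditive valuations with $v(M)\ge 0$.

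For items on a path, connected EF1 allocations are known for monotone valuations~\cite{Bilo22,Igarashi,SunLi}. Beyond monotonicity, the general guarantees involve more than one item. Barman and Verma~\cite{BV} allow three additions or removals for nonnegative valuations. Bil\`o, Loebl, and Vinci~\cite{BLV} allow one removal from \emph{each} of the two bundles, a notion called EF$[1,1]$, for valuations of one sign; for three such agents they obtain EF1. They also give four identical agents with no connected EF1 allocation, so Theorem~\ref{thm:main} needs some restriction on $v$.

The closest result to ours is due to Dupr\'e la Tour and Igarashi~\cite{DI}, who obtain connected EF$[1,1]$ allocations for arbitrary identical valuations. Cookson, de Raaij, Dupr\'e la Tour, and Shah~\cite{CRDS} obtain EF$[1,1]$ for these valuations with balanced, rather than connected, bundles. EF$[1,1]$ is weaker than EF1 even in our classes: it permits one agent to hold a single item of value $-1$ while another holds a single item of value $1$. Theorem~\ref{thm:crossing} strengthens the connected EF$[1,1]$ guarantee and excludes this outcome.

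The plan of dividing a continuous cake and rounding the cuts is taken from this line of work~\cite{Bilo22,BV,BLV,DI}. Our continuous input is the equipartition theorem of Avvakumov and Karasev~\cite{AK}. Lemma~\ref{lem:equi} is a discrete form of that theorem in which rounding loses nothing. It is also related to the block partition theorem of B\'ar\'any and Grinberg~\cite{BG}, who cut a sequence of numbers in $[0,1]$ into blocks whose sums differ by at most $1$, and who study extensions to other measures of block size. Relaxations of envy-freeness that add items are discussed by Aleksandrov~\cite{Aleksandrov}.

For separable valuations we reduce to additive items with copies, where no agent may hold two copies of an item. This model was studied by Gafni, Huang, Lavi, and Talgam-Cohen~\cite{GHLT}. Like the algorithms of~\cite{BSV,BKPR}, ours has two phases. The initial even split and the first phase are those of the three-agent algorithm in~\cite{BKPR}, and use the ordering idea of Biswas and Barman~\cite{BB}. The new part is the second phase, which adapts the top-trading cycles of Bhaskar, Sricharan, and Vaish~\cite{BSV} to a subset of the agents.

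\section{Preliminaries}

\paragraph*{Instances and allocations}
There is a set $N=[n]$ of agents and a set $M=[m]$ of items, with $n,m\ge1$. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}$ with $v_i(\emptyset)=0$. Valuations are \emph{identical} if they all equal one function $v$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. The \emph{marginal values} of $v$ are the numbers $v(S)-v(S-x)$ for $x\in S\subseteq M$. An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions all of $M$ into possibly empty bundles. Value queries, comparisons, and arithmetic operations take unit time.

\paragraph*{Envy-freeness up to one item}
Agent $i$ \emph{envies} agent $k$ if $v_i(A_i)<v_i(A_k)$. An allocation is EF1 if, for each such pair, some $x\in A_i\cup A_k$ satisfies $v_i(A_i-x)\ge v_i(A_k-x)$. The \emph{envy graph} has an edge from $i$ to $k$ when $i$ envies $k$. To \emph{rotate} along a directed cycle of agents is to give each of them the bundle of her successor.

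\paragraph*{Connected bundles}
For integers $0\le a\le b\le m$, let $S_{a,b}=\{a+1,\dots,b\}$, so that $S_{a,a}=\emptyset$. These are the \emph{connected} bundles, and an allocation is connected if all its bundles are. The numbering of the items is arbitrary. The \emph{end items} of a nonempty $S_{a,b}$ are $a+1$ and $b$. Two connected bundles are \emph{neighbours} if one is obtained from the other by deleting an end item.

\paragraph*{Separable valuations}
Let $M$ be partitioned into types $M_1,\dots,M_t$, with $m_j=|M_j|$. Valuations are \emph{separable} if
\[
v_i(S)=\sum_{j=1}^t v_{ij}(|S\cap M_j|)
\]
for functions $v_{ij}:\{0,\dots,m_j\}\to\mathbb{R}$ with $v_{ij}(0)=0$. The separable single-peaked valuations of~\cite{BKPR} are the special case in which each $v_{ij}$ is nondecreasing up to some threshold and nonincreasing after it.

\section{EF1 Allocations for Identical Valuations}

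The main theorem of the paper is the following.

\begin{theorem}\label{thm:main}
Suppose $n$ agents have an identical valuation $v$ that satisfies at least one of these conditions:
\begin{enumerate}
\item[(a)] $v$ takes at most three distinct values;
\item[(b)] $v$ is integer-valued and every marginal value is at least $-1$;
\item[(c)] $v$ is integer-valued and every marginal value is at most $1$.
\end{enumerate}
Then there is a connected EF1 allocation in which any envy is resolved by deleting an end item. It can be computed with $O(m^2)$ value queries in $O(nm^4)$ time.
\end{theorem}

The idea is to give each connected bundle an interval of real numbers around its value. The intervals are long enough that those of neighbouring bundles meet. They are short enough that two bundles whose intervals meet are mutually EF1. We first prove that the former property alone yields an allocation whose intervals have a common point. We then choose the intervals.

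\subsection{A Discrete Equipartition Lemma}

\begin{lemma}\label{lem:equi}
Let every connected bundle $S$ be assigned a nonempty compact interval $I(S)\subset\mathbb{R}$, so that $I(S)\cap I(S')\neq\emptyset$ whenever $S$ and $S'$ are neighbours. Then for every $n$ there is a connected allocation $A$ with
\[
I(A_1)\cap\dots\cap I(A_n)\neq\emptyset .
\]
Given the intervals, Algorithm~\ref{alg:equi} finds such an allocation in $O(nm^4)$ time.
\end{lemma}

\begin{algorithm}[ht]
\caption{CommonPoint}\label{alg:equi}
\begin{algorithmic}[1]
\REQUIRE Intervals $I(S)$ as in Lemma~\ref{lem:equi}.
\ENSURE A connected allocation whose intervals have a common point.
\FORALL{left endpoints $\theta$ of the intervals $I(S)$}
  \STATE $R_0\leftarrow\{0\}$
  \FOR{$k=1$ to $n$}
    \STATE $R_k\leftarrow\{b:\ \theta\in I(S_{a,b})\text{ for some }a\in R_{k-1}\text{ with }a\le b\le m\}$
  \ENDFOR
  \IF{$m\in R_n$}
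    \STATE Trace back cuts $0=c_0\le\dots\le c_n=m$ with $\theta\in I(S_{c_{k-1},c_k})$ for all $k$.
    \RETURN $(S_{c_0,c_1},\dots,S_{c_{n-1},c_n})$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is a standard dynamic program (compare~\cite{BLV}), and the work lies in showing that it succeeds. We use one external result, stated here after rescaling. Let $T=\{(s,t):0\le s\le t\le m\}$.

\begin{theorem}[{Avvakumov and Karasev~\cite[Theorem 1.1]{AK}}]\label{thm:AK}
Let $f:T\to\mathbb{R}$ be continuous, with $f(s,s)=0$ for all $s$. For every positive integer $n$ there are real numbers $0=x_0\le x_1\le\dots\le x_n=m$ such that $f(x_0,x_1)=f(x_1,x_2)=\dots=f(x_{n-1},x_n)$.
\end{theorem}

We would like to choose $f(s,t)$ in the interval of the bundle obtained by rounding $s$ and $t$ to the nearest integers. This may be impossible to do continuously at points where $s$ and $t$ are both half-integers. Up to four bundles meet there, and their intervals need not have a common point. We therefore leave these points out, and design $f$ so that an equipartition avoids them.

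\begin{proof}[Proof of Lemma~\ref{lem:equi}]
\emph{Step 1: Open intervals.}
Let $J(S)$ be the open $\delta$-neighbourhood of $I(S)$. There are finitely many bundles, so we can choose $\delta>0$ such that $J(S)$ and $J(S')$ are disjoint whenever $I(S)$ and $I(S')$ are. It suffices to find a connected allocation for which the $J(A_k)$ have a common point. The $I(A_k)$ then meet pairwise, so they all contain the largest of their left endpoints. After translating all intervals by the same amount, we may assume $0\in J(\emptyset)$.

\smallskip
\emph{Step 2: Labels.}
For $0\le a\le b\le m$, choose $y_{a,b}\in J(S_{a,b})$, with $y_{a,a}=0$. The open intervals of two neighbours have a nonempty open intersection. Hence, for $0\le a<b\le m$, we can choose
\begin{align*}
&\text{a rational number} & p_{a+1/2,\,b}&\in J(S_{a,b})\cap J(S_{a+1,b}),\\
&\text{an irrational number} & q_{a,\,b-1/2}&\in J(S_{a,b})\cap J(S_{a,b-1}).
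\end{align*}

\emph{Step 3: Interpolation.}
Let $H=\mathbb{Z}+\frac12$, and let $C=T\cap(H\times H)$, a finite nonempty set. The triangle $T$ is covered by the closed cells
\[
Q_{a,b}=\{(s,t)\in T:\ |s-a|\le\tfrac12,\ |t-b|\le\tfrac12\},\qquad 0\le a\le b\le m .
\]
For $(s,t)\in Q_{a,b}\setminus C$, put $\sigma=s-a$ and $\tau=t-b$, and define
\[
\lambda=\frac{\bigl||\sigma|-|\tau|\bigr|}{\frac12-\min(|\sigma|,|\tau|)}\in[0,1],
\qquad
z=\begin{cases}
p_{a+\sgn(\sigma)/2,\,b}&\text{if }|\sigma|>|\tau|,\\
q_{a,\,b+\sgn(\tau)/2}&\text{if }|\sigma|<|\tau|,\\
y_{a,b}&\text{if }|\sigma|=|\tau|,
\end{cases}
\]
\[
f(s,t)=(1-\lambda)\,y_{a,b}+\lambda z .
\]
The denominator is positive because $(s,t)\notin C$. The label $z$ was defined in Step 2, for the following reasons. If $\sigma<0$ then $a\ge1$, and if $\tau>0$ then $b\le m-1$. If $a=b$ then $\sigma\le\tau$, which rules out both $\sigma>|\tau|$ and $\tau<-|\sigma|$.

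On $Q_{a,b}\setminus C$ the function $\lambda$ is continuous, while $z$ is bounded and is locally constant wherever $\lambda>0$. So $f$ is continuous on this set. A point outside $C$ lies in more than one cell only if exactly one of its coordinates is in $H$. It then lies in exactly two cells, and both give $\lambda=1$ and the same label $z$. Thus $f$ is well defined, bounded, and continuous on $T\setminus C$. By construction:
\begin{enumerate}
\item[(i)] $f(s,t)\in J(S_{a,b})$ for $(s,t)\in Q_{a,b}\setminus C$;
\item[(ii)] $f(s,s)=0$ for $s\notin H$;
\item[(iii)] $f(s,t)$ is rational if $s\in H$ and $t\notin H$;
\item[(iv)] $f(s,t)$ is irrational if $s\notin H$ and $t\in H$.
\end{enumerate}

\emph{Step 4: Equipartition.}
For each positive integer $r$, define $f_r=0$ on $C$ and
\[
f_r(w)=f(w)\cdot\min\{1,\ r\dist(w,C)\}\qquad\text{for }w\in T\setminus C .
\]
Since $f$ is bounded, $f_r$ is continuous on $T$. By (ii) it vanishes on the diagonal. Theorem~\ref{thm:AK} gives cuts $x^r=(x^r_0,\dots,x^r_n)$ whose pieces have a common $f_r$-value $\theta_r$. Both sequences are bounded, so along a subsequence $x^r\to x$ and $\theta_r\to\theta$. Each point outside $C$ has a neighbourhood on which $f_r=f$ for all large $r$. Therefore
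\begin{equation}\label{eq:limit}
f(x_{k-1},x_k)=\theta\qquad\text{for every $k\in[n]$ with }(x_{k-1},x_k)\notin C .
\end{equation}

\emph{Step 5: Rounding.}
We claim that no $x_k$ is in $H$. Otherwise, let $k$ be the smallest and $\ell$ the largest index of a cut in $H$. As $x_0=0$ and $x_n=m$, we have $1\le k\le\ell\le n-1$. Since $x_{k-1}\notin H$, \eqref{eq:limit} and (iv) show that $\theta=f(x_{k-1},x_k)$ is irrational. Since $x_{\ell+1}\notin H$, \eqref{eq:limit} and (iii) show that $\theta=f(x_\ell,x_{\ell+1})$ is rational. This contradiction proves the claim.

Let $c_k$ be the integer nearest to $x_k$. Then $0=c_0\le\dots\le c_n=m$, so the bundles $A_k=S_{c_{k-1},c_k}$ form a connected allocation. By the claim, \eqref{eq:limit} applies to every $k$, and (i) gives $\theta\in J(A_k)$ for every $k$. This proves existence.

\smallskip
By Step 1, the common point of the $I(A_k)$ can be taken to be a left endpoint, so Algorithm~\ref{alg:equi} tries it. For a fixed $\theta$, the set $R_k$ consists of those $b$ for which $S_{0,b}$ can be cut into $k$ consecutive bundles whose intervals contain $\theta$. Hence the algorithm returns an allocation as required. It tries $O(m^2)$ values of $\theta$, each in $O(nm^2)$ time.
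\end{proof}

\subsection{Removing One Item}

For a connected bundle $S$, let $L(S)$ and $U(S)$ be the smallest and the largest value of $v$ among $S$ itself and the bundles $S-x$ with $x$ an end item of $S$. If $v(A_i)<v(A_k)$, then deleting one end item resolves the envy exactly when $U(A_i)\ge v(A_k)$ or $L(A_k)\le v(A_i)$.

\begin{theorem}\label{thm:crossing}
For every identical valuation $v$ and every $n$, there is a connected allocation $A$ with the following property. Whenever $v(A_i)<v(A_k)$, either deleting one end item of $A_i$ or $A_k$ resolves the envy, or
\begin{equation}\label{eq:crossing}
v(A_i)<L(A_k)<U(A_i)<v(A_k).
\end{equation}
It can be computed with $O(m^2)$ value queries in $O(nm^4)$ time.
\end{theorem}

EF$[1,1]$ would give~\eqref{eq:crossing} with a weak inequality in the middle. It is the strict inequality that yields Theorem~\ref{thm:main}.

\begin{proof}
Query all connected bundles. The statement involves only comparisons among their values. We may therefore replace the distinct values by consecutive integers in the same order, and assume that $v$ is integer-valued on connected bundles. Define $I(S)=[\alpha(S),\beta(S)]$, where
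\[
\alpha(S)=\min\{v(S)-\tfrac13,\ L(S)+\tfrac13\},\qquad
\beta(S)=\max\{v(S)+\tfrac13,\ U(S)-\tfrac13\}.
\]

Let $S'=S-x$ for an end item $x$ of $S$. If $v(S')=v(S)$, both intervals contain this value. If $v(S')<v(S)$, then $L(S)\le v(S')$, and both contain $v(S')+\frac13$. If $v(S')>v(S)$, then $U(S)\ge v(S')$, and both contain $v(S')-\frac13$. So Lemma~\ref{lem:equi} gives a connected allocation $A$ with $\alpha(A_k)\le\beta(A_i)$ for all $i$ and $k$.

Suppose that $v(A_i)<v(A_k)$ and that no deletion of one end item resolves the envy. By integrality,
\begin{equation}\label{eq:gap}
L(A_k)\ge v(A_i)+1\qquad\text{and}\qquad U(A_i)\le v(A_k)-1 .
\end{equation}
If $U(A_i)=v(A_i)$, then
\[
\beta(A_i)=v(A_i)+\tfrac13<L(A_k)-\tfrac13\le\alpha(A_k),
\]
which is impossible. If $L(A_k)=v(A_k)$, then
\[
\alpha(A_k)=v(A_k)-\tfrac13>U(A_i)+\tfrac13\ge\beta(A_i),
\]
which is also impossible. Hence $U(A_i)\ge v(A_i)+1$ and $L(A_k)\le v(A_k)-1$, and so
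\[
L(A_k)+\tfrac13=\alpha(A_k)\le\beta(A_i)=U(A_i)-\tfrac13 .
\]
Together with~\eqref{eq:gap}, this gives~\eqref{eq:crossing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the allocation of Theorem~\ref{thm:crossing}. The pattern~\eqref{eq:crossing} needs four distinct values, so it cannot occur under (a). If $v$ is integer-valued, the pattern implies both $U(A_i)\ge v(A_i)+2$ and $L(A_k)\le v(A_k)-2$. The first inequality exhibits a marginal value of at most $-2$, which (b) forbids. The second exhibits a marginal value of at least $2$, which (c) forbids. In each case, all envy is therefore resolved by deleting one end item.
\end{proof}

\subsection{Adding or Removing One Item}

A different choice of intervals gives a one-item guarantee with no assumption on $v$. It is weaker than EF1, because the item may also be added to a bundle. As with deletions, the addition is hypothetical, and the other bundle in the comparison is left unchanged.

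\begin{theorem}\label{thm:edit}
For every identical valuation $v$ and every $n$, there is a connected allocation $A$ such that, whenever $v(A_i)<v(A_k)$, either some neighbour $S$ of $A_i$ has $v(S)\ge v(A_k)$, or some neighbour $S$ of $A_k$ has $v(S)\le v(A_i)$. It can be computed with $O(m^2)$ value queries in $O(nm^4)$ time.
\end{theorem}

\begin{proof}
Let $L^*(S)$ and $U^*(S)$ be the smallest and the largest value among $S$ and all its neighbours, and put
\[
I(S)=\bigl[\,v(S)+L^*(S),\ v(S)+U^*(S)\,\bigr].
\]
For neighbours $S$ and $S'$, both intervals contain $v(S)+v(S')$. Lemma~\ref{lem:equi} gives a connected allocation with
\[
v(A_k)+L^*(A_k)\le v(A_i)+U^*(A_i)\qquad\text{for all } i,k .
\]
Thus $U^*(A_i)\ge v(A_k)$ or $L^*(A_k)\le v(A_i)$. When $v(A_i)<v(A_k)$, the extremum in question is attained by a neighbour and not by the bundle itself.
\end{proof}

In particular, if all marginal values lie in $[-\Delta,\Delta]$, then the values of any two bundles in this allocation differ by at most $\Delta$. Two agents and one item show that this is optimal. For valuations of both signs, EF$[1,1]$ gives the bound $2\Delta$, which is tight when bundle sizes must be balanced~\cite{CRDS}.

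\section{Separable Valuations}

In this section the agents may have different valuations.

\begin{theorem}\label{thm:sep}
Every instance with separable valuations and any number of agents has an EF1 allocation in which each agent receives $\lfloor m_j/n\rfloor$ or $\lceil m_j/n\rceil$ items of each type $j$. It can be computed in polynomial time.
\end{theorem}

\paragraph*{Reduction to extra items}
Write $m_j=nb_j+r_j$ with $0\le r_j<n$, and put $b_j$ items of type $j$ in every bundle. Let $E=\{j:r_j>0\}$. For each $j\in E$ it remains to give one extra item of type $j$ to each of $r_j$ distinct agents. We describe agent $i$'s bundle by the set $X_i\subseteq E$ of types of which it has an extra item. Define
\[
d_{ij}=v_{ij}(b_j+1)-v_{ij}(b_j),\qquad u_i(X)=\sum_{j\in X}d_{ij}.
\]
Agent $i$'s value for the bundle described by $X$ is $u_i(X)$ plus a constant that does not depend on $X$.

Write $X\succeq_i Y$ if $u_i(X)\ge u_i(Y)$, or if this inequality holds after deleting one element from just one of the two sets. We call that deletion, or the absence of one, a \emph{witness}. Deleting $j$ from a set corresponds to deleting one item of type $j$ from the bundle. So the allocation is EF1 if $X_i\succeq_i X_k$ for all $i$ and $k$, and we then call $(X_1,\dots,X_n)$ \emph{fair}.

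Since $u_i$ is additive, a witness for $X\succeq_i Y$ is also a witness for
\begin{enumerate}
\item[(F1)] $X+j\succeq_i Y+j$, if $j\notin X\cup Y$;
\item[(F2)] $X+j\succeq_i Y$, if $j\notin X$ and $d_{ij}\ge0$;
\item[(F3)] $X\succeq_i Y+j$, if $j\notin Y$ and $d_{ij}\le0$.
\end{enumerate}
We need one more fact:
\begin{enumerate}
\item[(F4)] if $j\notin X$, $d_{ij}\le 0$, and $X+j\succeq_i Y$, then $X\succeq_i Y$.
\end{enumerate}
Indeed, if the witness deletes $j$ from $X+j$, then $u_i(X)\ge u_i(Y)$. Any other witness remains valid when $j$ is dropped from $X+j$.

\paragraph*{The algorithm}
Let $P_j=\{i:d_{ij}\ge0\}$ be the set of agents who are not hurt by an extra item of type $j$. Phase 1 handles the types with $|P_j|\ge r_j$, and Phase 2 handles the rest. In Phase 2 we first serve all of $P_j$. The other extra items of type $j$ are chores for the set $W$ of agents who have not yet been served.

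The usual way to allocate a chore is to give it to an agent who envies nobody, but here all such agents may lie outside $W$. Rotating bundles within $W$ is not safe in general, since an agent may lose the chore whose deletion resolved her envy towards someone outside $W$. We show that it is safe when nobody in $W$ can accept the item. Formally, while type $j$ is being processed, call $i\in W$ \emph{blocked} if $X_i+j\not\succeq_i X_k$ for some $k\in W$.

\begin{algorithm}[ht]
\caption{SeparableEF1}\label{alg:sep}
\begin{algorithmic}[1]
\REQUIRE The numbers $r_j$ and $d_{ij}$, for $j\in E$ and $i\in N$.
\ENSURE Fair sets $X_1,\dots,X_n$, with each $j\in E$ in exactly $r_j$ of them.
\STATE $X_i\leftarrow\emptyset$ for all $i\in N$
\FORALL[Phase 1]{$j\in E$ with $|P_j|\ge r_j$}
  \STATE Rotate along cycles of the envy graph until it is acyclic.
  \STATE Order the agents so that each precedes everyone she envies.
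  \STATE Add $j$ to the sets of the first $r_j$ agents of $P_j$ in this order.
\ENDFOR
\FORALL[Phase 2]{$j\in E$ with $|P_j|<r_j$}
  \STATE Add $j$ to $X_i$ for every $i\in P_j$, and set $W\leftarrow N\setminus P_j$.\label{line:init}
  \WHILE{fewer than $r_j$ sets contain $j$}
    \IF{every agent in $W$ is blocked}
      \STATE Let each $i\in W$ point to some $k\in W$ maximising $u_i(X_k)$, and rotate along a cycle of pointers.\label{line:rotate}
    \ENDIF
    \STATE Choose an unblocked $i\in W$, add $j$ to $X_i$, and remove $i$ from $W$.\label{line:give}
  \ENDWHILE
\ENDFOR
\RETURN $(X_1,\dots,X_n)$
\end{algorithmic}
\end{algorithm}

We prove one lemma for each phase of Algorithm~\ref{alg:sep}.

\begin{lemma}\label{lem:phase1}
After each iteration of Phase 1, for all $i$ and $k$, the relation $X_i\succeq_i X_k$ has a witness that deletes nothing from $X_i$.
\end{lemma}

\begin{proof}
This is true when all sets are empty. A rotation along an envy cycle keeps the same collection of sets and lowers no agent's value for her own set, so it preserves the property.

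Now consider the step that adds $j$, and fix $i\neq k$. If $i$ receives $j$, then $d_{ij}\ge0$, and the old witness works by (F1) or (F2). If neither agent receives $j$, nothing changes. If only $k$ receives $j$ and $i\notin P_j$, the old witness works by (F3). Finally, suppose that only $k$ receives $j$ and $i\in P_j$. Then $k$ precedes $i$, so $i$ did not envy $k$, and deleting $j$ from $k$'s new set is a witness.
\end{proof}

\begin{lemma}\label{lem:phase2}
Suppose the sets are fair when Phase 2 begins to process a type $j$. Then an unblocked agent exists at every execution of Line~\ref{line:give}, and the sets are fair once type $j$ has been processed.
\end{lemma}

\begin{proof}
Throughout the while loop, $W$ is the set of agents whose sets do not contain $j$. It is nonempty because $r_j<n$, and it is disjoint from $P_j$. We maintain three invariants:
\begin{enumerate}
\item[(I1)] $X_i\succeq_i X_k$ for all $i,k\in W$;
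\item[(I2)] $X_i+j\succeq_i X_k$ for all $i\in W$ and $k\notin W$;
\item[(I3)] $X_i\succeq_i X_k$ for all $i\notin W\cup P_j$ and all $k\in N$.
\end{enumerate}
After Line~\ref{line:init}, (I1) holds by assumption, (I2) holds by (F1), and (I3) is vacuous.

\smallskip
\emph{Line~\ref{line:rotate} (rotation).}
Every agent of $W$ points into $W$, so there is a cycle. The rotation only permutes the sets held in $W$. It therefore preserves the invariants for every agent $i$ off the cycle.

Let $i$ be on the cycle, with old set $X$ and new set $Y$. Since $i$ was blocked, she values some set held in $W$ strictly more than $X+j$, and strictly more than every set obtained from $X+j$ by one deletion. As $Y$ is her best set in $W$,
\begin{equation}\label{eq:blocked}
u_i(Y)>u_i\bigl((X+j)-h\bigr)\qquad\text{for every }h\in X+j .
\end{equation}
Taking $h=j$ gives $u_i(Y)>u_i(X)$.

Agent $i$ now envies nobody in $W$, so (I1) holds for her. To verify (I2), fix $k\notin W$ and a witness for $X+j\succeq_i X_k$.
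\begin{itemize}
\item If the witness deletes nothing from $X+j$, it also witnesses $Y+j\succeq_i X_k$, because $u_i(Y+j)>u_i(X+j)$.
\item If it deletes $h$ from $X+j$, then~\eqref{eq:blocked} gives $u_i(Y)>u_i((X+j)-h)\ge u_i(X_k)$. So deleting $j$ witnesses $Y+j\succeq_i X_k$.
\end{itemize}
Thus the invariants are preserved. Moreover, $i$ is now unblocked, since deleting $j$ from $Y+j$ leaves her best set in $W$. Hence Line~\ref{line:give} always has an agent to choose.

\smallskip
\emph{Line~\ref{line:give} (adding $j$).}
Let $i$ be the chosen agent and $X$ her set before the step. She is unblocked and satisfies (I2), so $X+j\succeq_i X_k$ for every $k\ne i$. This is (I3) for $i$.

For any other agent $k$, only the comparison with $i$'s set changes. If $k\in W$, then $X_k\succeq_k X$ by (I1), so (F1) gives $X_k+j\succeq_k X+j$, as (I2) requires. If $k\notin W\cup P_j$, then $d_{kj}<0$, and (F3) preserves (I3).

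\smallskip
\emph{End of the loop.}
An agent $i\in W$ satisfies $X_i\succeq_i X_k$ for all $k$, by (I1), (I2), and (F4). An agent outside $W\cup P_j$ does so by (I3). An agent $i\in P_j$ took part in no rotation, so she holds her original set together with $j$. Every other set is one of the original sets, with or without $j$. Since the original sets were fair and $d_{ij}\ge0$, (F1) and (F2) give $X_i\succeq_i X_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By Lemmas~\ref{lem:phase1} and~\ref{lem:phase2}, Algorithm~\ref{alg:sep} returns fair sets, and each $j\in E$ lies in exactly $r_j$ of them. The corresponding bundles form an EF1 allocation of all the items, with $\lfloor m_j/n\rfloor$ or $\lceil m_j/n\rceil$ items of type $j$ in each bundle.

The numbers $d_{ij}$ take $O(nt)$ queries to obtain. Each rotation in Phase 1 reduces the number of edges in the envy graph, so there are at most $n^2$ rotations per type. The while loop of Phase 2 runs fewer than $n$ times per type. Each of these steps takes polynomial time.
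\end{proof}

\section{Conclusion}

For identical trilean valuations, EF1 can be achieved with connected bundles and in polynomial time. The same is true for identical integer valuations whose marginal values are all at least $-1$, or all at most $1$. For separable valuations, EF1 needs neither single-peakedness nor a bound on the number of agents.

We have not settled the existence of EF1 allocations for arbitrary identical valuations, or for nonidentical trilean valuations. For the first question, Theorem~\ref{thm:crossing} leaves only the pattern~\eqref{eq:crossing} to be eliminated. The example of Bil\`o, Loebl, and Vinci~\cite{BLV} shows that this cannot always be done while keeping the bundles connected in a prescribed order.

\begin{thebibliography}{99}

\bibitem{Aleksandrov} M.~Aleksandrov. Envy-freeness up to one item: Shall we add or remove resources? arXiv:2006.11312.

\bibitem{AK} S.~Avvakumov and R.~Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research}, 2023. arXiv:2009.09862.

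\bibitem{ACIW} H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 2022.

\bibitem{BG} I.~B\'ar\'any and V.~S. Grinberg. Block partitions of sequences. \emph{Israel Journal of Mathematics}, 2015.

\bibitem{BV} S.~Barman and P.~Verma. Fair division beyond monotone valuations. Preprint, 2025.

\bibitem{Berczi} K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi, and K.~Makino. Envy-free relaxations for goods, chores, and mixed items. arXiv:2006.04428.

\bibitem{BKPR} U.~Bhaskar, G.~Kumar, Y.~Pandit, and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881.

\bibitem{BSV} U.~Bhaskar, A.~R. Sricharan, and R.~Vaish. On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX}, 2021.

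\bibitem{Bilo22} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131:197--221, 2022.

\bibitem{BLV} V.~Bil\`o, M.~Loebl, and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695. Preliminary version in \emph{AAAI}, 2026.

\bibitem{BB} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 2011.

\bibitem{CRDS} B.~Cookson, J.~de Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275.

\bibitem{DI} M.~Dupr\'e la Tour and A.~Igarashi. Preprint, 2026. Result quoted as reported in~\cite{BLV,CRDS}.

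\bibitem{GHLT} Y.~Gafni, X.~Huang, R.~Lavi, and I.~Talgam-Cohen. Unified fair allocation of goods and chores via copies. arXiv:2109.08671.

\bibitem{HHSY} H.~Hosseini, V.~P. HV, A.~Sethia, and J.~Yadav. The landscape of almost equitable allocations. arXiv:2511.07395.

\bibitem{Igarashi} A.~Igarashi. How to cut a discrete cake fairly. In \emph{AAAI}, 2023.

\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem{SV} N.~Shah and P.~Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497.

\bibitem{SunLi} A.~Sun and B.~Li. Connected EF1 allocations exist in discrete chore cutting. arXiv:2609.32545.

\end{thebibliography}

\end{document}
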